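# Swap Regret Almost for Free in Combinatorial Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a combinatorial bandit with $d$ elements and $N$ actions, external regret $O(\sqrt{dT\log N})$ is classical. Sublinear swap regret with polylogarithmic dependence on $N$ was obtained recently, but by an algorithm whose external regret is $T^{1-o(1)}$. We ask whether this loss is necessary and show that it is not. Exponential weights can be made to have no swap regret while its external regret bound grows by only an additive $\mathrm{poly}(d,\log T)$. We also give a version that needs only a linear optimization oracle and $\mathrm{poly}(d,\log T)$ time per day. It has no swap regret, and its external regret is $\widetilde O(\sqrt{dL^*\log N}+d\log N)$, where $L^*\le T$ is the loss of the best action.

## 1 Introduction

**Background on adversarial combinatorial bandits.** A learner is given a family $\mathcal A$ of $N$ subsets of $[d]$, each of size at most $m$. On each day $t=1,\dots,T$:

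1. The learner picks a set from $\mathcal A$.
2. It earns the total reward of the elements of that set, and observes only this total.

Here $N$ can be of order $d^m$. The algorithm ComBand [CL12], with the exploration of [BCK12], has external regret at most $2\sqrt{3dT\log N}$. On $m$-sets this is optimal up to a factor $O(\sqrt{\log d})$ [IHS+19].

**External versus swap regret: motivation and challenges.** Swap regret [BM07] compares the learner with every rule that replaces each action by another. Exponential weights can have linear swap regret [SL05], and the classical remedies pay a polynomial in $N$ [BM07, Ito20]. Kontogiannis, Pollatos, Mertikopoulos and Panageas [KPMP26] removed this polynomial, building on the multi-scale method of [DDFG24, PR24]. Their algorithm, Swap-ComBCP, has swap regret $O(T\log(d\log T)/\log T)$. A rate $\mathrm{poly}(d)\,T^{p}$ with constant $p<1$ is impossible [DFG+24].

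That lower bound says nothing about external regret, yet Swap-ComBCP is slow there too. With branching parameter $H$, it explores at rate $H^{-1/3}$. So when the actions are the unit vectors and $R_t=e_1$ every day, its external regret is at least $H^{-1/3}T/2$. Its swap bound is $o(T)$ only if $H=T^{o(1)}$. Every useful tuning therefore has external regret $T^{1-o(1)}$, even on a constant reward sequence. This leads to our question:

> *How much external regret must a combinatorial bandit learner give up in order to have no swap regret, with polylogarithmic dependence on $N$?*

| Algorithm | External regret | Swap regret | Per-iteration |
|---|---|---|---|
| [CL12, BCK12] | $2\sqrt{3dT\log N}$ | no guarantee | $\mathrm{poly}(N,d)$ |
| [IHSY20] | $\widetilde O(d\sqrt{L^*})$ + lower order | no guarantee | polynomial |
| [Ito20] | $O(N\sqrt T)$ | $O(N\sqrt T)$ | $\mathrm{poly}(N)$ |
| [KPMP26] | $T^{1-o(1)}$ | $O\big(\frac{T\log(d\log T)}{\log T}\big)$ | $\mathrm{poly}(d,\log T)$ |
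| **Theorem 4.1** | $2\sqrt{3dT\log N}+\mathrm{poly}(d,\log T)$ | $O\big(\frac{T\log(m\log T)}{\log T}\big)$ | $\mathrm{poly}(N,d,\log T)$ |
| **Theorem 4.2** | $\widetilde O(\sqrt{dL^*\log N}+d\log N)$ | $O\big(\frac{T\log(d\log T)}{\log T}\big)$ | $\mathrm{poly}(d,\log T)$ |

*Table 1. Theorem 4.1 assumes $T\ge\mathrm{poly}(d)$. The notation $\widetilde O$ hides powers of $\log d$ and $\log T$.*

**Our contributions.** We show that almost nothing has to be given up.

**Theorem** (abridged; see Theorems 4.1 and 4.2). *For every action set and every $T\ge\mathrm{poly}(d)$, one learner has both external regret at most $2\sqrt{3dT\log N}+\mathrm{poly}(d,\log T)$ and swap regret $O(T\log(m\log T)/\log T)$. Given a linear optimization oracle, a polynomial-time learner has both external regret $\widetilde O(\sqrt{dL^*\log N}+d\log N)$ and swap regret $O(T\log(d\log T)/\log T)$.*

The small-loss bound replaces a factor $\sqrt d$ in [IHSY20] by $\sqrt{\log N}$. We know of no earlier small-loss bound of this form for general action sets, even without the requirements on swap regret and running time.

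**Technical overview.** Exponential weights barely moves during a window of $T^{1/4}$ days. Its swap regret in such a window is therefore essentially the amount by which the window's best action beats it. A multi-scale learner started in that window would earn this amount. So whenever switching to the multi-scale learner is needed, switching is profitable.

Under bandit feedback this profit is invisible until we pay for exploration, and paying in every window would cost $T/\log T$. Our master instead keeps an account. It launches the multi-scale learner with probability proportional to the balance, and deposits the estimated profit. While the balance is small it launches only runs of length $\mathrm{poly}(d,\log T)$. These leave swap regret essentially unchanged, but they collect at least the same profit per day. This keeps the total subsidy polylogarithmic in $T$.

The efficient learner samples points of $\mathrm{conv}(\mathcal A)$ and rounds them by Carathéodory decomposition. We show that the rounding itself explores. Every decomposition of a log-concave sample admits an unbiased reward estimator whose squared local norm is uniformly $\widetilde O(\log N)$, rather than of order $d$.

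## 2 Preliminaries

**Combinatorial bandits.** Let $\mathcal A\subseteq\{0,1\}^d$ have $N\ge3$ actions, each with at most $m$ ones, and let $\mathcal P=\mathrm{conv}(\mathcal A)$. An oblivious adversary fixes $R_1,\dots,R_T\in\mathbb R^d$, where $T\ge3$, with $R_t\cdot M\in[0,1]$ for all $M\in\mathcal A$. The learner plays $M_t$ and sees $r_t=R_t\cdot M_t$. Logarithms are natural, and $C$ denotes an absolute constant that may change between lines.

**Notions of regret.** For an interval $I$ of days, let $\mathrm{val}(I)=\max_{M}\sum_{t\in I}R_t\cdot M$. As in [KPMP26],
$$\mathrm{Reg}_T=\mathrm{val}([T])-\mathbb E\sum_t r_t,\qquad \mathrm{SwapReg}_T=\max_{\phi:\mathcal A\to\mathcal A}\mathbb E\sum_t R_t\cdot(\phi(M_t)-M_t).$$
We put $L^*=T-\mathrm{val}([T])$. A policy $p$ that is constant on $I$ satisfies
$$\sum_{t\in I}\mathbb E_{M\sim p}\,R_t\cdot\phi(M)\le\mathrm{val}(I),\tag{1}$$
as one sees by exchanging the sum and the expectation.

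**Exponential weights.** For each $x\in\mathcal P$ fix a Carathéodory decomposition $\pi_x$, that is, a distribution on at most $d+1$ actions with mean $x$. Given a prior $\nu$ on $\mathcal P$, let
$$\Psi(\theta)=\log\int e^{\theta\cdot x}\,\nu(dx),\qquad q_\theta(dx)=e^{\theta\cdot x-\Psi(\theta)}\nu(dx).$$
Let $x_\theta$ be the mean of $q_\theta$. The policy $p_\theta$ draws $X\sim q_\theta$ and then $M\sim\pi_X$, so it also has mean $x_\theta$. Define
$$\Delta(\theta,v)=\Psi(\theta+v)-\Psi(\theta)-v\cdot x_\theta=\log\mathbb E_{X\sim q_\theta}e^{v\cdot(X-x_\theta)}=\mathrm{KL}(q_\theta\,\|\,q_{\theta+v}).$$

The prior has *radius* $D$ if every $M\in\mathcal A$ has a point $u_M\in\mathcal P$ such that $R_t\cdot(M-u_M)\le1/T$ for all $t$, and $\Psi(\theta)\ge\theta\cdot u_M-D$ for all $\theta$. We use two priors.

- The uniform prior on $\mathcal A$ has radius $\log N$, with $u_M=M$.
- The uniform prior on $\mathcal P$ has radius $d\log T$. Indeed, $(1-\frac1T)M+\frac1T\mathcal P$ has measure at least $T^{-d}$. Take $u_M$ to be its centroid and apply Jensen's inequality on this set.

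If $\theta_1=0$ and $\theta_{i+1}=\theta_i+v_i$, then telescoping $\Psi$ gives the standard inequality
$$\sum_i v_i\cdot(u_M-x_{\theta_i})\le D+\sum_i\Delta(\theta_i,v_i).\tag{2}$$

## 3 Swap-Fund: A Self-Financing No-Swap-Regret Algorithm

We first describe the learners whose guarantee we will preserve.

**Definition 3.1.** A *base learner* with parameters $(D,V,\eta,\gamma)$ consists of a prior of radius $D$, a distribution $\mu$ on $\mathcal A$, and a one-day routine. Given $\theta$, the routine plays an action with law $(1-\gamma)p_\theta+\gamma\mu$. It returns a vector $\widetilde R_t$ such that
$$\mathbb E\widetilde R_t\cdot(x-y)=R_t\cdot(x-y)\ \text{ for all }x,y\in\mathcal P,\qquad \mathbb E\,\Delta(\theta,\eta\widetilde R_t)\le V\eta^2.$$

Run alone with the update $\theta\leftarrow\theta+\eta\widetilde R_t$, a base learner has, by (2), external regret at most
$$\mathcal B=D/\eta+(\eta V+\gamma)T+1.$$

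### 3.1 The algorithmic framework

Assume $1\le D\le d\log T$, and set
$$\varepsilon=\frac1{\log T},\quad U=\frac{2d}{\varepsilon},\quad B=\lceil4U^2\rceil,\quad H=\Big\lceil\frac D{\varepsilon^2}\Big\rceil,\quad W_1=BH,\quad\alpha=\frac1{\varepsilon^2T},\quad\rho=\frac{4U^2\alpha W_1}{\varepsilon}.$$
Let $K$ be the largest integer with $BH^K\le T^{1/4}$, and let $W=BH^K$. Throughout this section $T\ge d^{C_0}$, where the absolute constant $C_0$ is large enough that
$$W_1\le T^{1/20},\qquad T^{-1/12}\le\varepsilon,\qquad 4U\rho T\le T^{1/4}.$$
Such a constant exists because $W_1$ and $U\rho T$ are bounded by polynomials in $d\log T$. It follows that
$$K\ge\max\Big\{2,\frac{\log T}{5\log H}\Big\},\qquad W_1\le\varepsilon W,\qquad\alpha W^2\le\varepsilon,\qquad\frac1T\le\rho\le1.\tag{3}$$

Fix a 2-approximate barycentric spanner $b_1,\dots,b_{d'}\in\mathcal A$ [AK08]. This is a basis of the span of $\mathcal A$ whose dual basis satisfies $|b_i^*\cdot x|\le2$ on $\mathcal P$. Our first routine is the multi-scale learner of [DDFG24, PR24, KPMP26], with explicit exploration.

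> **Algorithm 1: Excursion** on an interval $I$ of length $BH^k$, where $k\in\{1,K\}$.
>
> For $0\le i\le k$, cut $I$ into consecutive *$i$-blocks* of length $BH^i$.
>
> 1. Each day, with probability $\varepsilon$, play $b_a$ for a uniform $a\in[d']$ and set $\widehat R_t=(d'/\varepsilon)\,r_tb_a^*$.
> 2. Otherwise play from $p_{\theta^i}$ for a uniform $i\in[k]$ and set $\widehat R_t=0$.
> 3. Each $\theta^i$ is reset to $0$ at the start of every $i$-block. After every $(i-1)$-block, it is increased by $\varepsilon$ times the average of $\widehat R_t$ over that block.

Within an excursion the vectors $\widehat R_t$ are independent. For $x\in\mathcal P$ they satisfy $\mathbb E\widehat R_t\cdot x=R_t\cdot x$ and $|\widehat R_t\cdot x|\le U$.

> **Algorithm 2: Swap-Fund.**
>
> Set $\theta=0$ and $w_1=\rho$. Cut time into windows $I_1,\dots,I_J$ of length $W$, where $J=\lfloor T/W\rfloor$. In window $j$:
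>
> 1. *Scheduling.* Let $\ell_j=W_1$ if $w_j\le W_1/W$, and $\ell_j=W$ otherwise. Cut $I_j$ into intervals of length $\ell_j$. Select at most one of them, so that each is selected with probability $w_j$.
> 2. *Ordinary days.* On each day outside the selected interval, run the base routine and set $\theta\leftarrow\theta+\eta\widetilde R_t$.
> 3. *Excursion.* On the selected interval $I$, freeze $\theta$ and run Algorithm 1. Then draw $Y\sim q_\theta$ and set
> $$G_j=\sum_{t\in I}\big(r_t-\widehat R_t\cdot Y-\varepsilon\big),\qquad\theta\leftarrow\theta+\eta\sum_{t\in I}\widehat R_t.$$
> If no interval was selected, set $G_j=0$.
> 4. *Accounting.* Let $w_{j+1}$ be $w_j+\alpha G_j$ clipped to $[\rho,1]$.
>
> The days after $I_J$ are ordinary.

Step 1 is well defined because $w_jW/\ell_j\le1$. The number $G_j$ estimates the excursion's profit over the frozen base learner, less a fee of $\varepsilon$ per day. The fee pays for the base learner's delayed update.

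The next three lemmas are proved in Appendix B.

**Lemma 3.2 (Aggregated updates).** *Let $I'$ be an interval of at least $B$ days inside an excursion. If $\theta$ and $\beta>0$ are fixed before $I'$ starts, then $\mathbb E\,\Delta\big(\theta,\beta\sum_{t\in I'}\widehat R_t\big)\le\beta^2|I'|^2$.*

**Lemma 3.3 (Excursions).** *An excursion on an interval $I$ of length $BH^k$ has expected reward at least $\mathrm{val}(I)-4\varepsilon|I|$. Its swap regret is at most $(4\varepsilon+1/k)|I|$.*

**Lemma 3.4 (The account).** *We have*
$$\text{(a)}\quad\mathbb E\sum_jG_j\ge-4U\rho T,\qquad\qquad\text{(b)}\quad\mathbb E\sum_j\frac{1-w_j}{w_j}\,G_j\le2\varepsilon T.$$

Part (a) says that excursions lose almost nothing in total. Part (b) says that little profit is left uncollected. Together they give our reduction.

**Theorem 3.5 (Reduction).** *Suppose the base learner has $V\ge1$, $\eta\sqrt V\le T^{-1/3}$ and $\gamma\le\varepsilon$. Then Swap-Fund satisfies*
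$$\mathrm{Reg}_T\le\mathcal B+4U\rho T=\mathcal B+O(d^5D\log^{10}T),\qquad \mathrm{SwapReg}_T\le\frac{(14+5\log H)\,T}{\log T}.$$

### 3.2 Instantiating the base learner

**Lemma 3.6.** *For $\eta\le1/(2d)$, ComBand with Kiefer–Wolfowitz exploration is a base learner with $D=\log N$, $V=2d$ and $\gamma=\eta d$.*

This is the standard analysis, recalled in Appendix C.

For an efficient learner we use the uniform prior on $\mathcal P$. Let $n=\dim\mathcal P$, so $2\le n\le d$. Choose $n$ coordinates that parametrize the affine hull of $\mathcal P$. For $x\in\mathcal P$, let $\bar x\in\mathbb R^{n+1}$ consist of a $1$ followed by these coordinates of $x$.

**Theorem 3.7 (Rounding explores).** *There are $\kappa=C\log d\sqrt{\log N}\ge1$ and $s=\mathrm{poly}(d,\log(1/\delta))$ with the following property. Let $X_1,\dots,X_s$ be independent samples from a log-concave density on $\mathcal P$. Put*
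$$S=\mathbb E\bar X_1\bar X_1^\top,\qquad\widehat S=\frac1s\sum_i\bar X_i\bar X_i^\top,\qquad p=\frac1s\sum_i\pi_{X_i}.$$
*With probability at least $1-\delta$, we have $\frac12S\preceq\widehat S\preceq2S$, and for every choice of the decompositions there is a map $g:\mathrm{supp}(p)\to\mathbb R^{n+1}$ with*
$$\mathbb E_{M\sim p}\big[g(M)\bar M^\top\big]=I_{n+1},\qquad\max_M\,g(M)^\top S\,g(M)\le\kappa^2.$$

> **Algorithm 3: Round-EW** (one day, given $\theta$).
>
> 1. *Decomposition.* Draw $X_1,\dots,X_s\sim q_\theta$, taking $\delta=T^{-3}$. Form $\widehat S$ and $p$.
> 2. *Design.* Find $g$ with $\mathbb E_p[g(M)\bar M^\top]=I_{n+1}$ and $\max_Mg(M)^\top\widehat Sg(M)\le4\kappa^2$.
> 3. *Estimation.* Play $M_t\sim p$. Return as $\widetilde R_t$ the linear part of the affine function $x\mapsto(r_t-1)\,g(M_t)\cdot\bar x$.

We analyze an ideal version that samples exactly. When the event of Theorem 3.7 fails, it plays from $p$ and returns the true $R_t$. Appendix E removes both idealizations.

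**Lemma 3.8.** *Let $V=45\kappa^2$ and $\eta\sqrt V\le1$. The ideal Round-EW is a base learner with $D=d\log T$ and $\gamma=0$. Moreover, $\mathbb E\,\Delta(\theta,\eta\widetilde R_t)\le V\eta^2\,\mathbb E[1-r_t]$.*

Theorem 3.7 and Lemma 3.8 are proved in Appendix D.

### 3.3 Proof of Theorem 3.5

Let $\theta_t$ be the base learner's parameter on day $t$, and let $\mathcal E$ be the set of excursion days. The hypotheses give
$$\eta W\le\eta\sqrt V\,W\le T^{-1/12}\le\varepsilon.\tag{4}$$

**External regret.** Apply (2) to the updates of $\theta$, take expectations and divide by $\eta$. An ordinary day contributes at most $\eta V$ to the right side. By Lemma 3.2 and (4), an excursion of length $\ell$ contributes at most $\eta\ell^2\le\varepsilon\ell$. Both estimators are unbiased, so for every $M\in\mathcal A$,
$$\mathbb E\sum_tR_t\cdot(M-x_{\theta_t})\le1+D/\eta+\eta VT+\varepsilon\,\mathbb E|\mathcal E|.$$
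On an ordinary day the expected reward is at least $R_t\cdot x_{\theta_t}-\gamma$. On excursion days we use the definition of $G_j$. This gives
$$\mathbb E\sum_t(R_t\cdot x_{\theta_t}-r_t)\le\gamma T-\mathbb E\sum_jG_j-\varepsilon\,\mathbb E|\mathcal E|.$$
Add the two inequalities and apply Lemma 3.4(a). Finally, $4U\rho T=16U^3BH/\varepsilon^3=O(d^5D\log^{10}T)$.

**Swap regret.** Fix $\phi$ and a window $j$. Let $\mathbb E_j$ condition on everything before the window's schedule is drawn. Let $\vartheta$ be the value of $\theta$ at that moment, and define
$$A_j=\mathrm{val}(I_j)-\sum_{t\in I_j}R_t\cdot x_\vartheta.$$

*Step 1: the base learner barely moves.* Condition also on the schedule. By the inequalities of Pinsker and Jensen, an update $v$ moves $q_\theta$ by at most $(\mathbb E\Delta(\theta,v))^{1/2}$ in expected total variation. This is at most $\eta\sqrt V$ for an ordinary day, and at most $\eta\ell$ for an excursion of length $\ell$.

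By (4), the expected distance between $q_{\theta_t}$ and $q_\vartheta$ is therefore at most $\varepsilon$ throughout the window. Hence $R_t\cdot x_{\theta_t}$ and $R_t\cdot x_\vartheta$ differ by at most $\varepsilon$ in expectation. On ordinary days, the policy is within expected distance $\varepsilon+\gamma\le2\varepsilon$ of $p_\vartheta$.

*Step 2: swap regret is controlled by $A_j$.* Each day of the window is ordinary with probability $1-w_j$. The gain $R_t\cdot(\phi(M)-M)$ lies in $[-1,1]$. By Step 1 and (1), ordinary days contribute at most $(1-w_j)(A_j+4\varepsilon W)$.

If $\ell_j=W$, excursion days contribute at most $w_j(4\varepsilon+1/K)W$, by Lemma 3.3. If $\ell_j=W_1$, they contribute at most $W_1\le\varepsilon W$. In both cases,
$$\mathbb E_j\sum_{t\in I_j}R_t\cdot(\phi(M_t)-M_t)\le(1-w_j)A_j+(5\varepsilon+1/K)W.\tag{5}$$

*Step 3: $A_j$ is available as profit.* Suppose the interval $I$ is selected. By Lemma 3.3 and Step 1, and after deducting the fee, the expectation of $G_j$ is at least
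$$\mathrm{val}(I)-\sum_{t\in I}R_t\cdot x_\vartheta-6\varepsilon|I|.$$
Each interval is selected with probability $w_j$, and $\sum_I\mathrm{val}(I)\ge\mathrm{val}(I_j)$. Hence $\mathbb E_jG_j\ge w_j(A_j-6\varepsilon W)$, and so
$$(1-w_j)A_j\le\frac{1-w_j}{w_j}\,\mathbb E_jG_j+6\varepsilon W.$$

Substitute this into (5), sum over $j$, and apply Lemma 3.4(b). The days after $I_J$ add at most $W\le\varepsilon T$. The total is at most $14\varepsilon T+T/K$, and (3) finishes the proof. ∎

## 4 Main Result

### 4.1 Simultaneous regret bounds

**Theorem 4.1.** *For every $\mathcal A$ and every $T\ge d^{C_0}$, Swap-Fund with ComBand satisfies*
$$\mathrm{Reg}_T\le2\sqrt{3dT\log N}+O(d^5\log N\log^{10}T),\qquad\mathrm{SwapReg}_T=O\Big(\frac{T\log(m\log T)}{\log T}\Big).$$
*The additive term is at most $1+T^{1/4}$.*

*Proof.* Use Lemma 3.6 with $\eta=\sqrt{\log N/(3dT)}$. Then $\eta\sqrt V\le\sqrt{d/T}$ and $\gamma\le d/\sqrt T$, so Theorem 3.5 applies, with $\mathcal B=2\sqrt{3dT\log N}+1$. Since $\log N\le m\log(d+1)\le m\log T$, we have $\log H=O(\log(m\log T))$. ∎

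When $m=d^{o(1)}$, this swap bound is $o(T)$ already at polynomial horizons, where the bound of [KPMP26] is linear.

**Theorem 4.2.** *Given a linear optimization oracle for $\mathcal A$, there is for every $T$ a learner with per-iteration complexity $\mathrm{poly}(d,\log T)$ such that*
$$\mathrm{Reg}_T=O\big(\lambda\sqrt{dL^*\log N}+\lambda^2d\log N\big),\qquad\mathrm{SwapReg}_T=O\Big(\frac{T\log(d\log T)}{\log T}\Big),$$
*where $\lambda=\log d\cdot\log T$. The learner does not need to know $L^*$.*

The proof is in Appendix E.

Known lower bounds leave little room in either guarantee. External regret $\Omega(\sqrt{dmT})$ is unavoidable on $m$-sets for $m\le d/2$ and large $T$ [IHS+19]. Swap regret $\Omega(T/\log^6T)$ is unavoidable on some action sets up to horizons $\exp(\Omega(d^{1/14}))$; see [DFG+24] and its application in [KPMP26].

### 4.2 Per-iteration complexity in standard settings

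Theorem 4.2 covers all the applications in [KPMP26]: $m$-sets, spanning trees, forests, permutations and paths in acyclic graphs. It also covers perfect matchings in general graphs and matroid intersection. Actions may have different sizes. No counting oracle is used, and no lower bound on the eigenvalues of a co-occurrence matrix is needed.

## 5 Conclusion

In combinatorial bandits, near-optimal external regret and vanishing swap regret are compatible, both statistically and in polynomial time. Like [KPMP26], we treat expected regret against an oblivious adversary, and we have not optimized the exponents of $d$ and $\log T$. An adaptive adversary could recognize excursions and withhold profit during them. We leave open whether an additive $\mathrm{poly}(d,\log T)$ suffices against such an adversary.

## Appendix A: Further Related Work

**Simultaneous guarantees.** With full information, [LSZ25] obtain near-optimal external, internal and swap regret together. Their swap bound is $\widetilde O(\sqrt{NT})$, so it needs $T\ge N$.

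Our account is a bandit variant of the asymmetric two-expert methods of [EKMW08, KP11, SNL14]. Such a method is used in [CHJL26] to combine calibration with calibeating. Paying for exploration out of a surplus is the idea behind conservative bandits [WSLS16]. Randomly scheduled fresh learners appear in non-stationary learning [WL21, Zha26].

**Efficient external regret minimization.** Exponential weights on a convex body gives regret $\widetilde O(d\sqrt T)$ in polynomial time [HK16, HEK18, IHSY20]. Its connection with the entropic barrier is due to [BE15]. The rate $\widetilde O(\sqrt{dT\log N})$ is attained efficiently for paths in [MFJ+25] and for $m$-sets in [BCC26]. Those two results hold with high probability against adaptive adversaries, which we do not claim.

## Appendix B: Proofs of Lemmas 3.2–3.4

**Proof of Lemma 3.2.** Let $\ell=|I'|$. For fixed $x\in\mathcal P$, the variables $\widehat R_t\cdot(x-x_\theta)$ are independent and lie in $[-2U,2U]$. Hoeffding's lemma gives
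$$\mathbb E\exp\Big(\beta\sum_{t\in I'}\widehat R_t\cdot(x-x_\theta)\Big)\le\exp\Big(\beta\sum_{t\in I'}R_t\cdot(x-x_\theta)+2\beta^2U^2\ell\Big).$$
Average over $x\sim q_\theta$ and apply Hoeffding's lemma again, using $\sum_{t\in I'}R_t\cdot x\in[0,\ell]$. By concavity of the logarithm, $\mathbb E\Delta\le\beta^2\ell^2/8+2\beta^2U^2\ell$. This is at most $\beta^2\ell^2$, since $\ell\ge4U^2$. ∎

**Proof of Lemma 3.3.** Let $F_i$ be the sum of $\mathrm{val}$ over the $i$-blocks of $I$. Then
$$|I|\ge F_0\ge F_1\ge\dots\ge F_k=\mathrm{val}(I)\ge0.$$
Let $a_i$ be the expected total reward of the policies $p_{\theta^i}$ over $I$.

On one $i$-block, $\theta^i$ receives $H$ updates. Each has $\mathbb E\Delta\le\varepsilon^2$, by Lemma 3.2. By (2), the expected regret per day on that block is at most $D/(\varepsilon H)+\varepsilon+1/T\le3\varepsilon$. Thus $a_i\ge F_i-3\varepsilon|I|$. The excursion therefore earns at least
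$$(1-\varepsilon)\frac1k\sum_ia_i\ge\mathrm{val}(I)-4\varepsilon|I|.$$

The policy $p_{\theta^i}$ is constant on $(i-1)$-blocks. By (1), its reward after any swap is at most $F_{i-1}$. Exploration days add at most $\varepsilon|I|$. Hence the swap regret is at most
$$\varepsilon|I|+\frac1k\sum_{i=1}^k\big(F_{i-1}-F_i+3\varepsilon|I|\big)\le(4\varepsilon+1/k)|I|.\qquad∎$$

**Proof of Lemma 3.4.** We have $|G_j|\le2U\ell_j$, and an excursion occurs with probability $w_jW/\ell_j$. Therefore
$$\mathbb E_j|G_j|\le2Uw_jW,\qquad\mathbb E_jG_j^2\le4U^2w_jW\ell_j.$$
We also have
$$4U^2\alpha\ell_j\le\varepsilon w_j.\tag{6}$$
If $\ell_j=W_1$, this is the inequality $w_j\ge\rho$. If $\ell_j=W$, then (3) gives $4U^2\alpha W\le W_1\alpha W\le\varepsilon W_1/W\le\varepsilon w_j$. In particular, (6) implies $|\alpha G_j|\le w_j/2$.

(a) Clipping can raise the balance only if $w_j<2\rho$, and then by at most $\alpha|G_j|$. Hence
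$$0\le w_{J+1}-w_1\le\alpha\sum_jG_j+\alpha\sum_j|G_j|\,\mathbf 1\{w_j<2\rho\}.$$
The last sum has expectation at most $4U\rho WJ\le4U\rho T$.

(b) Let $h(w)=\log w-w$. This function increases up to $1$ and then decreases, so clipping to $[\rho,1]$ does not decrease it. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,
$$\frac{1-w_j}{w_j}G_j\le\frac{h(w_{j+1})-h(w_j)}{\alpha}+\frac{\alpha G_j^2}{w_j^2}.$$
The first terms on the right sum to at most $\log(1/\rho)/\alpha\le\varepsilon T$. By (6), each second term has conditional expectation at most $\varepsilon W$. ∎

## Appendix C: Proof of Lemma 3.6

Take the uniform prior on $\mathcal A$, so that $p_\theta=q_\theta$. The Kiefer–Wolfowitz theorem gives a distribution $\mu$ on $\mathcal A$ whose co-occurrence matrix $\Sigma_\mu=\mathbb E_\mu MM^\top$ has range $\mathrm{span}(\mathcal A)$ and satisfies $M^\top\Sigma_\mu^+M\le d$ on $\mathcal A$.

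Let $\Sigma$ be the co-occurrence matrix of $(1-\gamma)q_\theta+\gamma\mu$, and let $\widetilde R_t=r_t\Sigma^+M_t$. Its mean is the projection of $R_t$ onto $\mathrm{span}(\mathcal A)$, which gives unbiasedness.

For $X\in\mathcal A$, Cauchy–Schwarz gives $|\eta\widetilde R_t\cdot X|\le\eta d/\gamma=1$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we obtain
$$\mathbb E\Delta\le\eta^2\,\mathbb E\,\mathbb E_{X\sim q_\theta}(X^\top\Sigma^+M_t)^2=\eta^2\,\mathbb E_{X\sim q_\theta}X^\top\Sigma^+X\le\frac{\eta^2d}{1-\gamma}\le2d\eta^2.\qquad∎$$

## Appendix D: Analysis of Round-EW

### D.1 Log-concave vectors

Linear images of log-concave vectors are log-concave. A centered log-concave real variable $\zeta$ with standard deviation $\sigma$ satisfies $\Pr(|\zeta|>t\sigma)\le e^{1-t}$ [LV07, Lemma 5.7]. Integrating this tail bound and expanding the exponential gives
$$\mathbb E|\zeta|^k\le e\,k!\,\sigma^k,\qquad\text{and}\qquad\log\mathbb Ee^\zeta\le2e\sigma^2\ \text{ if }\sigma\le\tfrac12.\tag{7}$$

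Let $Z$ be an isotropic log-concave vector in $\mathbb R^n$, with $n\ge2$. We use two further published results.

- For every norm, $\mathbb E\|Z\|\le C\tau_n\sqrt{\log n}\,\mathbb E\|Z'\|$, where $Z'$ is standard Gaussian [EL14, Theorem 1]. Here $\tau_n$ is the supremum of $\|\mathbb E[(u\cdot Z)ZZ^\top]\|_F$ over all such $Z$ and all unit vectors $u$.
- For smooth $f$, $\mathrm{Var}f(Z)\le C\log n\,\mathbb E|\nabla f(Z)|^2$ [Kla23].

For $Q=\mathbb E[(u\cdot Z)ZZ^\top]$, the second result gives
$$\|Q\|_F^2=\mathbb E[(u\cdot Z)\,Z^\top QZ]\le\mathrm{Var}(Z^\top QZ)^{1/2}\le C\sqrt{\log n}\,\|Q\|_F.$$
So $\tau_n\le C\sqrt{\log n}$. The first result extends to seminorms by continuity. Hence any $N$ vectors $u_i$ of length at most $1$ satisfy
$$\mathbb E\max_i|u_i\cdot Z|\le C\log n\sqrt{\log N}.\tag{8}$$

### D.2 Proof of Theorem 3.7

The statement is invariant under the change of basis $\bar x\mapsto L\bar x$, $g\mapsto L^{-\top}g$. We may therefore assume that $\bar X=(1,Z)$ with $Z$ isotropic, so that $S=I_{n+1}$.

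*The matrix $\widehat S$.* By (7), the entries of $\bar X\bar X^\top$ have $L^k$ norm $O(k^2)$. By the Marcinkiewicz–Zygmund inequality, the entries of $\widehat S-S$ have $L^k$ norm $O(k^{5/2}/\sqrt s)$. Take $k=\lceil C\log(d/\delta)\rceil$ and $s\ge Cd^2k^5$. By Markov's inequality, with probability $1-\delta/2$ all these entries are at most $1/(2n+2)$ in absolute value. Then $\frac12S\preceq\widehat S\preceq2S$.

*Good points.* For a positive semidefinite matrix $\Gamma$, let $E_\Gamma$ be the set of $y\in\mathbb R^{n+1}$ such that
$$y^\top\Gamma y\ge\tfrac12\mathrm{tr}\,\Gamma\qquad\text{and}\qquad|y^\top\Gamma\bar M|\le\kappa_0|\Gamma\bar M|\ \text{ for all }M\in\mathcal A,$$
where $\kappa_0$ is chosen below.

The variable $\bar X^\top\Gamma\bar X$ has mean $\mathrm{tr}\,\Gamma$. Diagonalizing $\Gamma$ and using (7) shows that its $L^2$ norm is at most $C\,\mathrm{tr}\,\Gamma$. By the Paley–Zygmund inequality, the first condition holds with probability at least $2c$, for an absolute constant $c>0$.

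Apply (8) to the last $n$ coordinates of the vectors $\Gamma\bar M/|\Gamma\bar M|$, omitting those $M$ with $\Gamma\bar M=0$. The first coordinate adds at most $1$. By Markov's inequality, for a suitable $\kappa_0=C\log d\sqrt{\log N}$ the second condition fails with probability at most $c$. Thus $\Pr(\bar X\in E_\Gamma)\ge c$ for every $\Gamma$.

*Uniformity in $\Gamma$.* Membership of a fixed $y$ in $E_\Gamma$ is decided by the signs of $N+1$ polynomials of degree at most $2$ in the entries of $\Gamma$. By Warren's bound on sign patterns [War68], the sets $E_\Gamma$ cut at most $(CkN)^{(n+1)^2}$ subsets out of any $k\ge(n+1)^2$ points. Their VC dimension is therefore $O(n^2\log(nN))=O(d^3)$.

Take $s\ge C(d^3+\log(1/\delta))$. By the Vapnik–Chervonenkis theorem, with probability $1-\delta/2$ every $E_\Gamma$ contains at least $cs/2$ of the points $\bar X_i$. This event does not involve the decompositions.

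*Duality.* If $\bar X_i\in E_\Gamma$, then, since $\pi_{X_i}$ has mean $X_i$,
$$\tfrac12\mathrm{tr}\,\Gamma\le\bar X_i^\top\Gamma\bar X_i=\mathbb E_{M\sim\pi_{X_i}}\bar X_i^\top\Gamma\bar M\le\kappa_0\,\mathbb E_{M\sim\pi_{X_i}}|\Gamma\bar M|.$$
Averaging over $i$ and setting $\kappa=4\kappa_0/c$ gives
$$\mathrm{tr}\,\Gamma\le\kappa\,\mathbb E_{M\sim p}|\Gamma\bar M|.\tag{9}$$
This extends to every square matrix $\Gamma$. Indeed, replacing $\Gamma$ by $(\Gamma^\top\Gamma)^{1/2}$ preserves the right side and does not decrease the left.

The set $\{\mathbb E_p[g(M)\bar M^\top]:\max_M|g(M)|\le\kappa\}$ is compact and convex, and its support function is the right side of (9). The left side of (9) is $\langle\Gamma,I_{n+1}\rangle$. So the set contains $I_{n+1}$. ∎

### D.3 Proof of Lemma 3.8

The action has law $p_\theta$. Condition on the sample, and suppose first that the event of Theorem 3.7 holds. Step 2 of Algorithm 3 is then feasible, even with $2\kappa^2$ in place of $4\kappa^2$. Any solution satisfies $g(M)^\top Sg(M)\le8\kappa^2$.

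Write $R_t\cdot x-1=z\cdot\bar x$ on $\mathcal P$. Then
$$\mathbb E[(r_t-1)g(M_t)]=\mathbb E_p[g(M)\bar M^\top]z=z,$$
which gives unbiasedness.

Under $q_\theta$, the variable $\eta\widetilde R_t\cdot X$ has standard deviation at most $\sqrt8\,\kappa\eta(1-r_t)\le\frac12$. By (7), $\Delta\le44\kappa^2\eta^2(1-r_t)$.

If the event fails, the estimate $\widetilde R_t=R_t$ is exact. Put $f=1-R_t\cdot X\in[0,1]$, with $X\sim q_\theta$. Then
$$\Delta=\log\mathbb Ee^{-\eta f}+\eta\,\mathbb Ef\le\tfrac12\eta^2\,\mathbb Ef^2\le\tfrac12\eta^2(1-R_t\cdot x_\theta).$$
Finally, $1-R_t\cdot x_\theta=\mathbb E[1-r_t]$. Adding the two cases proves the lemma. ∎

## Appendix E: Proof of Theorem 4.2

**The learner.** Let $D=d\log T$, $V=45\kappa^2$ and $\Lambda_i=2^iD$. In phase $i=0,1,\dots$, run Round-EW alone from $\theta=0$, with $\eta_i=\sqrt{D/(V\Lambda_i)}$. End the phase once its observed loss $\sum(1-r_t)$ reaches $\Lambda_i$.

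If $T\ge d^{C_0}$, we replace the first phase with $\Lambda_i>\varepsilon T$ by a final phase. This runs Swap-Fund with Round-EW and $\eta=\sqrt{D/(VT)}$ on all remaining days. Conditionally on its starting day, Theorem 3.5 applies to it after padding the rewards with zeros to length $T$. We first analyze the ideal version.

**External regret.** The loss in a phase run by Round-EW alone is at most $\Lambda_i+1\le2\Lambda_i$. Whether a day belongs to the phase is known before that day. So, given that the phase is reached, (2) and Lemma 3.8 bound its expected regret against any fixed action by
$$D/\eta_i+2\eta_iV\Lambda_i+1\le4\sqrt{DV\Lambda_i}.$$
For the final phase, Theorem 3.5 gives the bound $3\sqrt{DVT}\le3\sqrt{DV\Lambda_i\log T}$.

Let $L$ be the total observed loss, and let $i^*$ be the last phase reached. Then $\Lambda_{i^*}\le D+2L$. Summing the geometric series and using Jensen's inequality gives
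$$\mathrm{Reg}_T\le14\sqrt{DV\log T\,(D+2\,\mathbb EL)}.$$
Since $\mathbb EL=L^*+\mathrm{Reg}_T$, it follows that $\mathrm{Reg}_T=O(\sqrt{DVL^*\log T}+DV\log T)$. Finally, $DV\log T=O(\lambda^2d\log N)$.

**Swap regret.** If $T<d^{C_0}$, the claimed bound is $\Omega(T)$ and holds trivially. Otherwise, the gain from any swap on day $t$ is at most $1-r_t$. The phases before the final one therefore contribute at most $\sum_i2\Lambda_i\le4\varepsilon T$. Theorem 3.5 bounds the rest, with $\log H=O(\log(d\log T))$.

**Per-iteration complexity.** As is usual for log-concave sampling, we count arithmetic operations and oracle calls and ignore numerical round-off. The optimization oracle gives the following in polynomial time:

- the affine hull of $\mathcal P$, a separation oracle, and Carathéodory decompositions [GLS88];
- the barycentric spanner [AK08];
- samples from $q_\theta$ within total variation $\delta'$, at cost $\mathrm{poly}(d,\log(1/\delta'),\log(2+|\theta|))$ [LV06].

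Step 2 of Algorithm 3 is a convex feasibility problem of polynomial size. In coordinates where $\widehat S$ is the identity, it is bounded and has slack, so the ellipsoid method solves it.

It remains to bound $|\theta|$. We represent $\theta$ in the $n$ chosen coordinates. Cramer's rule gives $|\theta|\le2^{\mathrm{poly}(d)}\,\mathrm{osc}(\theta)$, where $\mathrm{osc}(\theta)=\max_{x,y\in\mathcal P}\theta\cdot(x-y)$. The parameters of Algorithm 1 have oscillation at most $2HU$.

For the base learner, let $\Phi(\theta)=\Psi(\theta)-\theta\cdot x_0$, where $x_0$ is the centroid of $\mathcal P$. Jensen's inequality gives $\Phi\ge0$. An update $v$ changes $\Phi$ by $v\cdot(x_\theta-x_0)+\Delta(\theta,v)$, which is at most $2$ per day in expectation. Restarts set $\Phi$ to $0$. By Markov's inequality and a union bound, $\Phi(\theta_t)\le T^4$ on all days, except with probability $2/T^2$.

Applying Jensen's inequality on $\frac12M+\frac12\mathcal P$ gives
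$$\Phi(\theta)\ge\tfrac12\max_M\theta\cdot(M-x_0)-n\log2.$$
The classical inclusion $x_0-\mathcal P\subseteq n(\mathcal P-x_0)$ gives $\mathrm{osc}(\theta)\le(n+1)\max_M\theta\cdot(M-x_0)$. So, outside the exceptional event, $\log(2+|\theta_t|)\le\mathrm{poly}(d,\log T)$.

The implemented learner takes $\delta'=1/(sT^3)$. If $|\theta|$ ever exceeds the bound just derived, or Step 2 of Algorithm 3 fails, it plays a fixed action from then on. It can be coupled with the ideal learner so that the two agree on all days with probability $1-O(T^{-2})$. This changes each regret by $O(1)$. ∎
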